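# Bayesian Dimension Correction for Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose the cardinalities of the hidden variables in a hierarchical latent class (HLC) model, one has to score models with more hidden states than the data need. For such models the marginal likelihood is not in general governed by either the standard or the effective dimension. For discrete trees with several hidden variables, the correct penalty has been known only in the binary case. This paper determines it for arbitrary cardinalities, under explicit conditions on the neighbourhood of each hidden node. The correct dimension is the effective dimension of the generating model plus one term for each hidden node: its number of surplus states times the true cardinality of its parent. We first bound the cost of surplus states in a local latent class model, and then prove that the local costs add up over the tree. No hidden node needs an observed neighbour. The result covers, for example, four-state data on every trivalent tree, with a fifth state added to any set of hidden nodes.

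## 1 INTRODUCTION

HLC models (Zhang 2004) are Bayesian networks on trees whose leaves are observed and whose other nodes are hidden. They are usually learned by maximizing an approximation of the marginal likelihood, such as the BIC score, which charges $\frac12\log|D|$ per dimension on data $D$. The question is which dimension to use.

Geiger *et al.* (1996) proposed the *effective dimension*, the generic rank of the Jacobian of the parametrization. Kočka & Zhang (2002) reduced its computation for HLC models to the local latent class (LC) models around the hidden nodes. They used it to learn cardinalities on a known tree, and observed that the corrected BIC cannot separate some models of different cardinalities. Zhang & Kočka (2004) returned to the decomposition and noted that HLC models lack a theoretically justified score.

The effective dimension describes the marginal likelihood when the data come from a generic distribution of the model being scored. This fails as soon as a cardinality is too large. Watanabe (2009) showed that the right quantity is then twice a real log canonical threshold. We call it the *learning dimension*. It is also the input required by the singular BIC of Drton & Plummer (2017).

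Rusakov & Geiger (2005) computed the learning dimension of binary LC models, and Zwiernik (2011) extended their work to binary HLC models. Drton *et al.* (2017) treated Gaussian trees. Lin (2017) and Hayashi (2021) solved models in which the observed table is a matrix. For other discrete networks and for mixtures, upper bounds have been obtained by leaving surplus states empty or merging them (Yamazaki & Watanabe 2003, Drton & Plummer 2017). Rousseau & Mengersen (2011) proved that the posterior does empty the surplus components of a mixture, for suitable priors and under a strong identifiability assumption. That assumption fails here, because a hidden state can be split along any one neighbour without changing the distribution. We know of no exact result for discrete trees with several non-binary hidden nodes.

In this paper we prove the formula

$$dl=de(M^*)+\sum_{v\text{ hidden}} r_{pa(v)}\,(k_v-r_v).$$

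Here $dl$ is the learning dimension of a model with cardinalities $k_v$. The data come from a model $M^*$ on the same tree with cardinalities $r_v\le k_v$ and effective dimension $de(M^*)$, and $r_{pa(v)}=1$ at the root. The formula holds for almost every parameter of $M^*$, under arithmetic conditions that are checked node by node (Theorem 4).

The difficult half is the lower bound, since it must hold near *every* representation of the generating distribution. We first study a local LC model and show that no representation gives a smaller exponent than the one obtained by leaving the surplus states empty. We then show that the local LC models of a tree can be varied independently, even at singular parameters. This is a counterpart, for the marginal likelihood, of the decomposition of Kočka & Zhang. Finally we derive a score that agrees with the log marginal likelihood up to $O_p(\log\log|D|)$.

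## 2 BASIC CONCEPTS

This section fixes notation and states the published results on which the proofs rest.

### 2.1 HLC MODELS

An *HLC model* $M$ is given by a rooted tree with observed leaves and hidden inner nodes $H$, and by a cardinality $k_v$ for each node $v$. We give the root a dummy parent with one state. Every node then has a *table* $\theta_v$, a stochastic matrix of size $k_{pa(v)}\times k_v$. The tables range over a polytope $\Theta$, and $p(\theta)$ is the distribution of the leaves.

The *standard dimension* is $ds(M)=\dim\Theta$. The *effective dimension* $de(M)$ is the maximal rank of the Jacobian of $p$.

The *generating model* $M^*$ has the same tree, parameter space $\Theta^*$, and cardinalities $r_v\le k_v$, with equality at the leaves. We write

$$h_v=k_v-r_v,\qquad t_v=r_{pa(v)},$$

and call $v$ *overfitted* if $h_v>0$.

### 2.2 SCORES AND LEARNING DIMENSION

With $\hat\theta$ a maximum likelihood estimate, the score of Geiger *et al.* (1996) is

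$$BIC_+(D|M)=\log p(D|M,\hat\theta)-\tfrac12\,de(M)\log|D|.$$

The ordinary BIC has $ds$ in place of $de$. The marginal likelihood $p(D|M)$ is taken under any prior whose density on $\Theta$ lies between two positive constants, such as the uniform prior. We write $\operatorname{vol}$ for Lebesgue measure and put

$$V(q,\varepsilon)=\operatorname{vol}\{\theta\in\Theta:|p(\theta)-q|\le\varepsilon\}.$$

THEOREM 1 *(Watanabe 2009; see Lin 2017 for discrete models)*
*Let $q$ be a strictly positive distribution in $M$. There are a rational number $dl=dl(M,q)$ and an integer $\ell\ge0$ such that $V(q,\varepsilon)\asymp\varepsilon^{dl}\log^{\ell}(1/\varepsilon)$ as $\varepsilon\to0$. For an independent sample $D$ from $q$,*

$$\log p(D|M)=\log q(D)-\tfrac12\,dl\,\log|D|+\ell\log\log|D|+O_p(1).$$

The number $dl(M,q)$ is the *learning dimension*.

### 2.3 THRESHOLDS

For a polynomial map $F$ and a point $z$, the *log canonical threshold* $\operatorname{lct}_z(F)$ is the supremum of those $\gamma$ for which $|F|^{-2\gamma}$ is integrable on a complex neighbourhood of $z$. A squarefree monomial has threshold at least 1.

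THEOREM 2
*(a) (Saito 2007) If $F$ and $z$ are real and $0<\gamma<\operatorname{lct}_z(F)$, then $\operatorname{vol}\{|F|\le\varepsilon\}=O(\varepsilon^\gamma)$ on a real neighbourhood of $z$.*

*(b) (Demailly & Kollár 2001) Let $F_\tau$ be nonzero polynomial maps of bounded degree that depend continuously on $\tau$. Let $K$ be compact and let $0<\gamma<\operatorname{lct}_z(F_{\tau_0})$ for all $z\in K$. Then the integral of $|F_\tau|^{-2\gamma}$ over some complex neighbourhood of $K$ is bounded for $\tau$ near $\tau_0$. In particular, $\operatorname{lct}_z(F_\tau)$ is lower semicontinuous in $\tau$.*

For a complex matrix $J$ we write $\Delta(J)=\det(J^*J)^{1/2}$, the volume spanned by its columns.

## 3 SURPLUS STATES IN LC MODELS

This section treats one hidden node with $r$ true and $h\ge1$ surplus states. Its parent has $t$ states and its children have $d_1,\dots,d_n$ states. We call these numbers the *format*, and we show that the surplus states cost at least $th$ dimensions. Parameters of either sign are allowed, as Section 4 requires.

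### 3.1 ADMISSIBLE FORMATS

The local table lies in $\mathbb R^t\otimes\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_n}$. We call the standard basis tensors *cells*. For a group $G$ of these $n+1$ factors, $|G|$ is the product of their dimensions and $\|G\|$ is the sum of their dimensions, each reduced by one. Groups may be empty.

A *class* is a list $(a,x_1,\dots,x_n)$, where $a\in\mathbb R^t$ is arbitrary and $x_c\in\mathbb R^{d_c}$ has first entry 1. Its tensor is $a\otimes x$, where $x=x_1\otimes\dots\otimes x_n$. The class is *empty* if $a=0$. Its *$G$-vector* is the tensor product of its factors in $G$.

For a tuple $z$ of classes, $\Sigma z$ is the sum of their tensors. An $r$-tuple of nonempty classes is *general* if its $G$-vectors are linearly independent whenever $|G|\ge r$. Put

$$s=r\Big(t+\sum_c(d_c-1)\Big),\qquad \omega=\prod_c\omega_c,\qquad \omega_c=\begin{cases}d_c&\text{if }d_c\ge t,\\ t/(t-d_c+1)&\text{if }d_c<t.\end{cases}$$

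Thus $s$ is the number of parameters of an $r$-tuple. The format is *admissible* if one of the following holds.

**(A)** The factors split into groups $G_1,G_2,G_3$ with $|G_1|,|G_2|\ge r$ and $\|G_3\|\ge\min(r,\|G_1\|+1)$, and

$$s+t(h-1)<\omega.\tag{1}$$

**(B)** We have $r\ge2$, $t\in\{1,r\}$ and all $d_c\ge r$. With $m$ the number of factors of dimension above one, either

- $m=3$, $r\ge3$ and $h\le\max(1,(r-2)/3)$, or
- $m=4$ and $h\le r^2-3$.

The splitting in (A) resembles the identifiability condition of Allman *et al.* (2009). Since $\omega$ grows exponentially with the number of children that have at least two states, (A) allows very many surplus states at nodes of high degree. Case (B) handles degrees three and four.

For the rest of this section the format is admissible. In case (B) we assume $d_c=r$ until the last step of the proof of Theorem 3, and we number only the $m$ nontrivial factors. We set $\delta=h$ if $m=3$ and $h\ge2$, and $\delta=0$ otherwise. Then $s=r(m(r-1)+1)$, and the bounds on $h$ give

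$$2\delta(r-1)+r(h-1)<(r^m-s)/r.\tag{2}$$

Indeed, the right side is $(r-1)(r-2)$ for $m=3$ and $r^3-4r+3$ for $m=4$. If $t=1$, then $\omega=r^m$ and (2) implies (1).

### 3.2 CORES

An $r$-tuple of nonempty classes is a *core* if it has the following property.

- In case (A), its $G_1$-vectors are independent and its $G_2$-vectors are independent.
- In case (B), its vectors are independent in each of the first $m-1$ factors, and they span at least $r-\delta$ dimensions in the last.

A general tuple is a core.

LEMMA 3.1
*Let $y$ be a general $r$-tuple and let $z$ be an $(r+h)$-tuple with $\Sigma z=\Sigma y$. Then $z$ contains a core.*

**Proof:** In case (A), choose linear maps $f_1,f_2$ that send the $G_1$-vectors and the $G_2$-vectors of $y$ to the standard basis of $\mathbb R^r$. Choose a functional $f_3$ that vanishes on no $G_3$-vector of $y$. For tensors $u_j\otimes v_j\otimes c_j$, $j=1,\dots,r$, split according to the three groups, put

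$$\Phi=\det(f_1u_1,\dots,f_1u_r)\,\det(f_2v_1,\dots,f_2v_r)\prod_j f_3(c_j).$$

This extends to an $r$-linear form on all tensors. The nonzero terms of $\Phi(\Sigma y,\dots,\Sigma y)$ correspond to the permutations of $y$, and they are all equal because the sign occurs twice. So $\Phi(\Sigma z,\dots,\Sigma z)\ne0$, and a nonzero term in its expansion is a core.

In case (B) with $m=4$, use instead the product of four determinants, one for each factor. This is Cayley's first hyperdeterminant.

Let $m=3$. The form $\Phi$ gives $r$ nonempty classes that are independent in the first two factors. All $r+h$ classes span the third factor, so these $r$ span at least $r-h$ dimensions there. This settles $h\ge2$.

For $h=1$ we prove the following claim by induction on $r$. If $\sum_{j\le r+1}u_j\otimes v_j\otimes c_j=\sum_{i\le r}e_i\otimes e_i\otimes e_i$, then some $r$ terms on the left are independent in all three factors.

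The case $r=1$ is clear. In general we may assume that the first $r$ terms are independent in the first two factors. We are done unless a functional $f\ne0$ vanishes on $c_1,\dots,c_r$. In that case

$$f(c_{r+1})\,u_{r+1}\otimes v_{r+1}=\sum_i f(e_i)\,e_i\otimes e_i\ne0.$$

After renumbering the basis, $f$ is a multiple of the first coordinate, and $u_{r+1},v_{r+1}$ are nonzero multiples of $e_1$. Delete the first coordinate in each factor. The last term vanishes, and induction selects $r-1$ of the others. Together with the last term they are independent in all three factors. □

For an $r$-tuple $b$, let $J(b)$ be the Jacobian of $\Sigma$ at $b$. It has $s$ columns. It may be singular at a core, and the next lemma limits how singular it can be.

LEMMA 3.2
*Let $b$ be a core and let $0<\sigma<1$. Then $\Delta(J)^{-2\sigma}$ is integrable on a complex neighbourhood of $b$.*

**Proof:** In case (B), let $G_1,G_2$ be the first two factors and let $G_3$ be the rest. Put $D_i=\|G_i\|$. Near $b$ we use holomorphic coordinates in which class $j$ has tensor $w_j\,u_j\otimes v_j\otimes c_j$. Here $w_j\neq 0$ is a scalar, and $u_j,v_j,c_j$ range over affine charts of the product vectors of the three groups, of dimensions $D_1,D_2,D_3$. Let $\rho_{ij}$ be the sine of the angle between $c_i$ and $c_j$, and put $\rho_{ij}=1$ for $i>r$.

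At any point near $b$, linear maps that are bounded together with their inverses bring $u_j$ and $v_j$ to $e_j$. View a tensor as a matrix whose entries are vectors in the space of $G_3$. The columns of $J$ are then of three kinds.

1. The columns for $(w_j,c_j)$ lie in entry $(j,j)$ and are uniformly independent.
2. Modulo these, the columns for $v_i$ have the form $e_i\otimes v'\otimes c_i$, with uniformly independent vectors $v'\perp e_i$.
3. Likewise, the columns for $u_j$ have the form $u'\otimes e_j\otimes c_j$, with $D_1$ uniformly independent vectors $u'\perp e_j$.

The first two kinds span a volume bounded away from zero. They lie in the space $W$ of matrices that vanish below row $r$ and whose off-diagonal entries in row $i$ are multiples of $c_i$.

Project the third kind orthogonally to $W$. Columns with different $j$ are orthogonal, and entry $(i,j)$ has norm comparable to $\rho_{ij}|u'_i|$. So the columns for $u_j$ contribute at least a constant times the product of the $D_1$ smallest $\rho_{ij}$, $i\ne j$.

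It therefore suffices to integrate $\prod_{(j,i)\in\Gamma}\rho_{ij}^{-2\sigma}$ for each loopless directed graph $\Gamma$ on $\{1,\dots,r\}$ with out-degrees at most $D_1$. We may drop the arcs with $\rho_{ij}\ne0$ at $b$. The remaining arcs lie within clusters of classes whose vectors $c_j$ are proportional at $b$.

Any $\mu\ge2$ vertices of a cluster span at most $\mu\min(\mu-1,D_1)$ arcs. This is at most $D_3(\mu-1)$ whenever $\mu\le D_3$ or $D_3\ge D_1+1$. In case (A) one of these holds by assumption. In case (B) we have $\mu\le\delta+1\le r-1\le D_3$.

A multigraph in which any $\mu$ vertices span at most $D_3(\mu-1)$ edges is a union of $D_3$ forests (Nash-Williams 1964). By Hölder's inequality, it remains to integrate $\prod\rho_{ij}^{-2\sigma D_3}$ over the edges of one forest. Within a cluster, $\rho_{ij}$ is comparable to distance in a common chart $\mathbb C^{D_3}$. Since $\sigma<1$, integrating out one leaf at a time gives a finite value. □

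### 3.3 EMPTY CLASSES

For a complex subspace $U$, let $\Delta_U(x)$ be the volume spanned by $e_1\otimes x,\dots,e_t\otimes x$ after projection orthogonal to $U$. If $\pi_U$ is the exterior product of an orthonormal basis of $U$, then

$$\Delta_U(x)=|\pi_U\wedge(e_1\otimes x)\wedge\dots\wedge(e_t\otimes x)|.$$

This is the norm of a polynomial map, so Theorem 2(b) applies to it. The next proof degenerates $U$ to a coordinate subspace, a device also used for dimensions of secant varieties (Draisma 2008).

LEMMA 3.3
*Let $b$ be a core, let $K$ be a compact set of complex lists $(x_1,\dots,x_n)$, and let $0<\sigma<1$. Then $\int_K\Delta_U^{-2\sigma}$ is uniformly bounded over all subspaces $U$ of dimension at most $s+t(h-1)$ that contain the column space of $J(b')$ for some $b'$ near $b$.*

**Proof:** We treat formats that satisfy (1) first, and then the remaining ones.

**I.** Assume (1). The subspaces of dimension below $\omega$ form a compact family. By Theorem 2(b), it suffices to show that each $\Delta_U$ in this family has threshold at least 1 at each point $x^0$.

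Take $x^0_c$ as the first basis vector of factor $c$, so that the other entries of $x_c$ are coordinates centred at $x^0$. Consider the torus that rescales these coordinates and the basis of $\mathbb C^t$. It fixes $x^0$, so the threshold is constant along the orbit of $U$. Distinct cells have distinct characters, so the closure of the orbit contains a subspace $U_0$ spanned by cells. By semicontinuity it suffices to treat $U_0$.

A *matching* is a set of $t$ cells, one for each value of the first factor, in which no value other than 1 occurs twice in any other factor. If $U_0$ misses a matching, then $\Delta_{U_0}(x)$ is at least the modulus of the product of the $t$ corresponding entries of $x$. This product is a squarefree monomial, so the threshold is at least 1.

Choose a matching at random, independently in each factor $c$. If $d_c\ge t$, use a uniformly random injection. Otherwise give the values $2,\dots,d_c$ to random distinct cells and the value 1 to the others. Any fixed cell is then chosen with probability at most $1/\omega$. As $U_0$ contains fewer than $\omega$ cells, it misses some matching.

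**II.** It remains to treat (B) with $t=r$. Renumber the classes and change basis in each factor, by maps bounded together with their inverses. We can arrange that class $i$ of $b'$ equals $e_i$ in the first $m-1$ factors, and also in the last factor if $i\le r-\delta$.

Then $U$ contains all cells within Hamming distance one of $(i,\dots,i)$ for $i\le r-\delta$, and all cells $(i,i,l)$ for $i>r-\delta$. This is a fixed set $E$ of $s-2\delta(r-1)$ cells. The subspaces of the allowed dimensions that contain $E$ form a compact family.

Drop the normalization of first entries and let each $x_c$ range over $\mathbb C^r$. Since $\Delta_U$ is homogeneous in each $x_c$, a bound on its integral over a ball around the origin gives the required bound over $K$. So it suffices to show that each $\Delta_U$ in the family has threshold at least 1 at the origin.

Using the torus of all diagonal maps in each factor, we may again pass to a subspace $U_0\supseteq E$ spanned by cells. It contains at most $2\delta(r-1)+r(h-1)$ cells outside $E$.

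There are $r^m-s$ cells at distance at least two from every $(i,\dots,i)$, and none of them is in $E$. Adding 1 modulo $r$ to all indices splits them into $(r^m-s)/r$ orbits. By (2), $U_0$ misses an orbit. An orbit uses each value of each factor once, so it again gives a squarefree monomial. □

LEMMA 3.4
*Let $b$ be a core. For $r$-tuples $b',b''$ and $h$ further classes with tensors $\alpha_j\otimes x^j$, put*

$$F=\Sigma b''-\Sigma b'+\sum_{j=1}^h\alpha_j\otimes x^j .$$

*Then $F$ has threshold at least $s+th$ at every point with $b'=b''=b$ and $\alpha=0$.*

**Proof:** Write $b''=b'+\beta$. Replace $(\beta,\alpha)$ by $(\tau\beta,\tau\alpha)$ and divide by $\tau$. The resulting maps $F_\tau$ are polynomial in $\tau$, and for $\tau\ne0$ they have the same threshold as $F$. By semicontinuity it suffices to treat

$$F_0=J(b')\beta+\sum_j\alpha_j\otimes x^j=\Lambda(b',x)\,(\beta,\alpha).$$

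The matrix $\Lambda$ has $\mu=s+th$ columns. Let $\lambda_i$ be its singular values and let $\zeta_i$ be the corresponding unitary coordinates of $(\beta,\alpha)$. For $0<\sigma<1$, the inequality of arithmetic and geometric means gives

$$|F_0|^{-2\sigma\mu}\le\prod_i(\lambda_i|\zeta_i|)^{-2\sigma}.$$

So the integral over a ball of $(\beta,\alpha)$ is $O(\Delta(\Lambda)^{-2\sigma})$. Moreover,

$$\Delta(\Lambda)=\Delta(J(b'))\prod_{j=1}^h\Delta_{U_j}(x^j),$$

where $U_j$ is spanned by the columns of $J(b')$ and the spaces $\mathbb C^t\otimes x^{i}$ with $i<j$. Integrate over $x^h,\dots,x^1$ in this order using Lemma 3.3, and then over $b'$ using Lemma 3.2. The result is finite. □

### 3.4 ARBITRARY CLASSES

A Fourier argument now replaces the classes outside a core by empty ones. This avoids any classification of the tuples with a given sum.

THEOREM 3
*Let the format be admissible. Let $y$ be a general $r$-tuple, let $z$ be an $(r+h)$-tuple with $\Sigma z=\Sigma y$, and let $0<\gamma<th$. Then there are neighbourhoods $\mathcal Y$ of $y$ and $\mathcal Z$ of $z$ such that*

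$$\operatorname{vol}\{z'\in\mathcal Z:\operatorname{dist}(\Sigma z',\Sigma\mathcal Y)\le\varepsilon\}=O(\varepsilon^\gamma).$$

**Proof:** By Lemma 3.1, $z$ consists of a core $b$ and $h$ classes with tensors $a_j\otimes x^j$. Choose independent random variables as follows. Let $B$, $Y$ and $\tilde x^j$ be uniform on small parameter balls around $b$, $y$ and $x^j$. Let $\alpha_j\in\mathbb R^t$ have density $\varphi$, the convolution square of the uniform density on a small ball around 0. Its Fourier transform satisfies $\hat\varphi\ge0$. Put

$$W=\sum_j(a_j+\alpha_j)\otimes\tilde x^j,\qquad W_0=\sum_j\alpha_j\otimes\tilde x^j .$$

Let $f_B,f_Y,f_W,f_0$ be the characteristic functions of $\Sigma B,\Sigma Y,W,W_0$. Write $\xi(x)\in\mathbb R^t$ for the contraction of a tensor $\xi$ with $x$. Then

$$|f_W(\xi)|=\prod_j\Big|\mathbb E\,e^{i\langle\xi(\tilde x^j),a_j\rangle}\hat\varphi(\xi(\tilde x^j))\Big|\le\prod_j\mathbb E\,\hat\varphi(\xi(\tilde x^j))=f_0(\xi).$$

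Let $\chi$ be a multiple of the convolution square of the indicator of a centred ball, chosen so that $\chi\ge1$ on the unit ball. It is nonnegative, bounded and compactly supported. Also $\chi(\cdot/\varepsilon)$ is the Fourier transform of a finite positive measure $\nu_\varepsilon$. By the Cauchy–Schwarz inequality,

$$\Pr(|\Sigma B+W-\Sigma Y|\le\varepsilon)\le\int|f_B||f_Y|f_0\,d\nu_\varepsilon\le\Big(\int|f_B|^2f_0\,d\nu_\varepsilon\Big)^{1/2}\Big(\int|f_Y|^2f_0\,d\nu_\varepsilon\Big)^{1/2}.$$

With $B'$ an independent copy of $B$,

$$\int|f_B|^2f_0\,d\nu_\varepsilon=\mathbb E\,\chi\big((\Sigma B'-\Sigma B+W_0)/\varepsilon\big).$$

If the balls are small enough, this is $O(\varepsilon^{s+\gamma})$ by Lemma 3.4 and Theorem 2(a). The same holds for $Y$, since $y$ is a core. Hence

$$\Pr(|\Sigma B+W-\Sigma Y|\le\varepsilon)=O(\varepsilon^{s+\gamma}).\tag{3}$$

Let $\mathcal Y$ be the ball around $y$ of half the radius used for $Y$. Let $\mathcal Z$ be a neighbourhood of $z$ on which the density of our random $(r+h)$-tuple is bounded below. The tuple $Y$ has $s$ parameters and $\Sigma$ is locally Lipschitz. So $\operatorname{dist}(\Sigma z',\Sigma\mathcal Y)\le\varepsilon/3$ implies that $\Pr(|\Sigma z'-\Sigma Y|\le\varepsilon)$ is at least a constant times $\varepsilon^s$. Together with (3), this proves the estimate.

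Finally, suppose that some $d_c>r$ in case (B). Choose surjective linear maps $\mathbb R^{d_c}\to\mathbb R^r$ that keep the first entry and keep $y$ general. They induce a surjective affine map on tuples, under which the estimate pulls back. □

## 4 LEARNING DIMENSION OF HLC MODELS

This section passes from one hidden node to the tree. As an illustration, take the five-leaf tree used by Kočka & Zhang (2002), rooted at its middle hidden node. The root has one observed and two hidden children, and each hidden child has two observed children. Let every variable of $M^*$ have four states.

Table 1 compares the three dimensions. The values of $de$ follow from the decomposition of Kočka & Zhang, since all local LC models satisfy the uniqueness condition of Kruskal (1977). The values of $dl$ follow from Theorem 4 below.

Table 1: Dimensions of $M$ when all true cardinalities are 4. The root is listed first.

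| hidden cardinalities of $M$ | $ds$ | $de$ | $dl$ |
|---|---|---|---|
| 4,4,4 | 87 | 87 | 87 |
| 5,4,4 | 97 | 97 | 88 |
| 4,5,4 | 97 | 97 | 91 |
| 5,5,5 | 119 | 119 | 96 |

The format of a hidden node $v$ is given by $r_v$, $h_v$, $t_v$ and the true cardinalities $d_c=r_c$ of its children. We call $v$ *visible* if its factors split into two groups of size at least $r_v$. A node with an admissible format is visible.

We call $\theta^*\in\Theta^*$ *generic* if the following hold.

- All its tables are positive and have full rank.
- The Jacobian of $p$ at $\theta^*$ has rank $de(M^*)$.
- For each hidden $v$, take for each state $j$ the list made of column $j$ of $\theta^*_v$ and row $j$ of the table of each child. These $r_v$ lists have independent $G$-vectors whenever $|G|\ge r_v$.

Each condition fails only on a proper algebraic subset. For the last one, note that product vectors span the space of $G$, and that rescaling the rows of a table does not affect independence.

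LEMMA 4.1
*If $\theta^*$ is generic and $q=p(\theta^*)$, then $dl(M,q)\le de(M^*)+\sum_{v\in H}t_vh_v$.*

**Proof:** Call the first $r_v$ states of $v$ active. In the $t_v$ active rows of $\theta_v$, require the $h_v$ surplus entries to be at most $\varepsilon$. Require the renormalized active blocks to form a point $\theta'\in\Theta^*$ with $|p(\theta')-q|\le\varepsilon$. Leave all other rows free.

A surplus state then occurs with probability $O(\varepsilon)$, so $|p(\theta)-q|=O(\varepsilon)$. By the constant rank theorem, these $\theta$ have volume at least a constant times $\varepsilon^{de(M^*)+\sum t_vh_v}$. □

For the lower bound we attach a tuple of classes to each hidden node. We do so by compressing the messages of belief propagation to the true cardinalities. Compression of this kind is familiar from spectral learning (Parikh *et al.* 2011). Here the compression matrices $R_v,S_v$ are treated as additional variables.

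Let $u=pa(v)$. From the leaves upwards, define

$$Q_v=K_vR_v,\qquad X_v=\theta_vQ_v .$$

For a leaf, $K_v$ is a fixed invertible matrix whose first column consists of ones. For a hidden node, row $j$ of $K_v$ is the tensor product of the rows $j$ of the matrices $X_c$ of its children. The matrix $R_v$ has $r_v$ columns, the first being $e_1$. So $X_v$ has size $k_u\times r_v$, and the first columns of $K_v,Q_v,X_v$ consist of ones.

Then, from the root downwards, define

$$P_v=S_vL_v,\qquad A_v=P_v\theta_v .$$

At the root $L_v=1$. Elsewhere, column $l$ of $L_v$ is the tensor product of column $l$ of $A_u$ and the rows $l$ of $X_c$ for the siblings $c$ of $v$. The matrix $S_v$ has $r_u$ rows, so $A_v$ has size $r_u\times k_v$.

The *local tuple* $z_v$ of a hidden node has $k_v$ classes. Class $j$ consists of column $j$ of $A_v$ and the rows $j$ of $X_c$ for the children $c$. The same $R,S$ can be applied to a parameter of $M^*$. We then mark the matrices with a star and write $y_v$ for the local tuple.

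By induction, $X_v$ is the conditional distribution, given $u$, of the leaves in the subtree of $v$, multiplied by a matrix that depends only on $R$. Likewise, $A_v$ is the joint distribution of $v$ and the leaves outside its subtree, multiplied by a matrix that depends only on $R,S$. This gives the following fact.

**(L)** The tensor $\Sigma z_v$ and the matrix $C_v=P_v\theta_vQ_v$ are linear functions of $p(\theta)$. The linear maps depend only on $(R,S)$, polynomially, and they are the same for $M$ and $M^*$.

LEMMA 4.2
*Let all hidden nodes be visible, let $\theta^*$ be generic, and let $\theta^0\in\Theta$ satisfy $p(\theta^0)=p(\theta^*)$. Then there are $R,S$ such that all tuples $y_v$ are general and the map*

$$\Psi:(\theta,R,S)\mapsto(z_v)_{v\in H}$$

*is a submersion at $(\theta^0,R,S)$. Here $\theta$ ranges over real tables with unit row sums.*

**Proof:** We first choose $R,S$ so that all $P_v,Q_v,C_v$ have full rank, and then invert the differential one edge at a time.

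**I.** At a visible node $v$, the factors other than any given one have joint size at least $r_v$. By genericity we can therefore choose $R_v$ and $S_v$, in the order of the recursion, so that all the square matrices $Q^*_v,P^*_v$ are invertible. The prescribed first column of $R_v$ is no obstacle, since $K_v^*e_1\ne0$.

These choices form a nonempty Zariski open set. On it every $y_v$ is general. By (L), $C_v=P^*_v\theta^*_vQ^*_v$ has full rank, and its first column $P_v^*\mathbf 1$ is nonzero.

Also by (L), $\Sigma z_v=\Sigma y_v$. Viewed as a matrix across the two groups of a visible splitting, this tensor has rank $r_v$. So the nonempty classes of $z_v$ span at least $r_v$ dimensions in each of the two groups. Tensoring with further nonzero vectors preserves independence, so the same holds in the group of all factors but any one.

Thus $\operatorname{rank}K_v\ge r_v$ and $\operatorname{rank}L_v\ge r_{pa(v)}$ at $\theta^0$. Now $K_v$ does not depend on $R_v$, and $L_v$ does not depend on $S_v$. So full column rank of $Q_v$ and full row rank of $P_v$ are also nonempty Zariski open conditions. Fix $R,S$ that satisfy all these conditions.

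**II.** We show that any prescribed variations of all $A_v$ and $X_v$ are attained, provided that the first columns of the $X_v$ stay fixed. The prescribed values determine variations of all $K_v$ and $L_v$. Substitute them into the linearized recursion. Since the recursion is acyclic, it suffices to solve the resulting equations separately for each $v$.

Drop the index $v$. We look for $\dot\theta$, $\dot S=gS$ and $\dot R=Rg'$, with square matrices $g,g'$ and $g'e_1=0$. The equations are

$$P\dot\theta+gA=\alpha,\qquad \dot\theta Q+Xg'=\beta,$$

where $\alpha$ and $\beta$ are given and $\beta e_1=0$. First solve

$$gC-Cg'=\alpha Q-P\beta.\tag{4}$$

If $C$ has full column rank, this is possible with $g'=0$. Otherwise $C$ has full row rank. Since $Ce_1\ne0$, we can then match the first column of (4) with $g$, and the remaining columns with $g'$.

Put $\alpha'=\alpha-gA$ and $\beta'=\beta-Xg'$. Since $AQ=PX=C$, equation (4) says that $\alpha'Q=P\beta'$. Let $P^+$ be a right inverse of $P$ and let $Q^+$ be a left inverse of $Q$. Then

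$$\dot\theta=P^+\alpha'+\beta'Q^+-P^+P\beta'Q^+$$

satisfies $P\dot\theta=\alpha'$ and $\dot\theta Q=\beta'$. Its row sums vanish, because $\dot\theta\mathbf 1=\dot\theta Qe_1=\beta'e_1=0$.

The tuples $z_v$ consist of disjoint sets of entries of the matrices $A$ and $X$. Hence $\Psi$ is a submersion. □

THEOREM 4
*Suppose that every hidden node is visible and that every overfitted node has an admissible format. Then for almost every $\theta^*\in\Theta^*$,*

$$dl(M,p(\theta^*))=de(M^*)+\sum_{v\in H}r_{pa(v)}\,(k_v-r_v).$$

**Proof:** Lemma 4.1 gives the upper bound. For the lower bound we first estimate the volume of the parameters whose distribution is close to $M^*$, and then average over $M^*$. Fix $0<\gamma_v<t_vh_v$ for each overfitted node, and let $\gamma$ be their sum. Let $\theta^*$ be generic and put $q=p(\theta^*)$.

**I.** Let $\theta^0\in\Theta$ satisfy $p(\theta^0)=q$, and take $R,S$ from Lemma 4.2. At each overfitted node, Theorem 3 provides neighbourhoods $\mathcal Y_v$ and $\mathcal Z_v$. Choose bounded neighbourhoods $\mathcal U$ of $\theta^0$, $\mathcal W$ of $(R,S)$ and $\mathcal U^*$ of $\theta^*$ so small that:

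- $\Psi$ carries Lebesgue measure on $\mathcal U\times\mathcal W$ to a measure with bounded density;
- the local tuples of $\mathcal U\times\mathcal W$ lie in the $\mathcal Z_v$;
- the local tuples of $\mathcal U^*\times\mathcal W$ lie in the $\mathcal Y_v$.

Suppose that $\theta\in\mathcal U\cap\Theta$ and $\operatorname{dist}(p(\theta),p(\mathcal U^*))\le\varepsilon$. By (L), for every point of $\mathcal W$ and every overfitted $v$ we have $\operatorname{dist}(\Sigma z_v,\Sigma\mathcal Y_v)=O(\varepsilon)$. These conditions concern disjoint blocks of coordinates in the image of $\Psi$. By Theorem 3, such $\theta$ have volume $O(\prod_v\varepsilon^{\gamma_v})=O(\varepsilon^\gamma)$.

The fibre of $q$ in $\Theta$ is compact, so finitely many sets $\mathcal U$ cover it. Outside their union, $p(\theta)$ stays away from $q$. After shrinking $\mathcal U^*$ we obtain

$$\operatorname{vol}\{\theta\in\Theta:\operatorname{dist}(p(\theta),p(\mathcal U^*))\le\varepsilon\}=O(\varepsilon^\gamma).\tag{5}$$

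**II.** By the constant rank theorem, we may also assume that the preimage in $\mathcal U^*$ of any ball of radius $\varepsilon$ has volume $O(\varepsilon^{de(M^*)})$. Fubini's theorem and (5) give

$$\int_{\mathcal U^*}V(p(\theta'),\varepsilon)\,d\theta'=O(\varepsilon^{de(M^*)+\gamma}).$$

By Fatou's lemma, $\liminf_{\varepsilon\to0}\varepsilon^{-de(M^*)-\gamma}\,V(p(\theta'),\varepsilon)$ is finite for almost every $\theta'\in\mathcal U^*$. For such $\theta'$, Theorem 1 gives $dl(M,p(\theta'))\ge de(M^*)+\gamma$.

Countably many sets $\mathcal U^*$ cover the generic parameters. Letting $\gamma$ increase to $\sum_vt_vh_v$ along a sequence completes the proof. □

The case of equal true cardinalities is the general Markov model of phylogenetics.

COROLLARY 4.1
*Let all variables of $M^*$ have $r\ge2$ states, and let each hidden node $v$ have $m_v\ge3$ neighbours. Suppose that at each overfitted node one of the following holds:*

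- *$m_v=3$, $r\ge3$ and $h_v\le\max(1,(r-2)/3)$;*
- *$m_v=4$ and $h_v\le r^2-3$;*
- *$m_v\ge5$ and $h_v<r^{m_v-2}-m_v(r-1)$.*

*Then for almost every parameter of $M^*$,*

$$dl=de(M^*)+h_{\mathrm{root}}+r\sum_{v\ne\mathrm{root}}h_v .$$

**Proof:** All hidden nodes are visible. The first two cases are (B). In the third, let $G_1$ and $G_2$ be single neighbours. The bound on $h_v$ is (1) at a node other than the root, and it implies (1) at the root. □

One surplus state is thus allowed at every node, except at binary nodes of degree three. This exception is necessary. Let $r=2$ and let the only overfitted node have three neighbours. Two states already give the joint table of three binary variables its full dimension, so $de(M)=de(M^*)$. Splitting one state into identical copies gives an interior parameter at which the Jacobian has this maximal rank. Hence $dl\le de(M^*)$, and the surplus states cost nothing.

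The theorem also applies to unequal cardinalities, and when $de(M^*)\neq ds(M^*)$. Let a binary root have two hidden children, each with three true states and ten binary observed children. Then $ds(M^*)=69$ and $de(M^*)=67$. Condition (A) allows up to 494 surplus states at each child. Each of them adds 12 to the standard dimension and 2 to the learning dimension.

## 5 A CORRECTED SCORE

This section turns Theorem 4 into a score that needs no knowledge of $M^*$. Let $\mathcal F$ be the finite family of models on the tree of $M$ whose hidden cardinalities are at most those of $M$. Let $\hat M\in\mathcal F$ maximize the ordinary BIC, and let $\hat r_v$ be its cardinalities. Define

$$BIC_*(D|M)=BIC_+(D|\hat M)-\tfrac12\sum_{v\in H}\hat r_{pa(v)}\,(k_v-\hat r_v)\,\log|D| .$$

COROLLARY 5.1
*Under the assumptions of Theorem 4, let $D$ be sampled from $p(\theta^*)$. For almost every $\theta^*\in\Theta^*$,*

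$$\log p(D|M)=BIC_*(D|M)+O_p(\log\log|D|).$$

*Moreover, if every model in $\mathcal F$ has positive prior probability, then the posterior probability of $M^*$ tends to 1 in probability.*

**Proof:** Let $q=p(\theta^*)$. A visible splitting at $v$ divides the leaves into two sets. Across this division $q$ has matrix rank at least $r_v$, because $\Sigma y_v$ has that rank and is obtained from $q$ by linear maps on the two sides. A model with fewer than $r_v$ states at $v$ therefore does not contain $q$. Since the model is compact, its maximal log likelihood falls below $\log q(D)$ by an amount linear in $|D|$.

Every other model in $\mathcal F$ contains $q$. By comparison with the complete model, its maximal log likelihood is $\log q(D)+O_p(1)$. Among these models $M^*$ has strictly the smallest standard dimension, so $\hat M=M^*$ with probability tending to 1. The first claim now follows from Theorems 1 and 4.

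Admissibility is preserved when $h_v$ decreases. So Theorem 4 applies to all models in $\mathcal F$ that contain $q$, and $M^*$ has strictly the smallest learning dimension among them. This gives the second claim. □

## 6 CONCLUSIONS

We have determined the leading penalty in the marginal likelihood of a broad class of overfitted HLC models. The effective dimension enters through the generating model, where the rule of Kočka & Zhang (2002) reduces it to LC models. The remainder is again a sum over the hidden nodes, in which each surplus state costs the true cardinality of the parent.

Two consequences bear on model search. First, a surplus state is often much cheaper than BIC or $BIC_+$ assumes. Second, its cost depends on the position of the root. Moving the root leaves the set of distributions unchanged, but it changes the prior that uniform tables induce on them.

The result concerns a known tree, almost every generating parameter, and priors with densities bounded above and below. We have not determined the coefficient of $\log\log|D|$, and we do not claim that the admissible ranges of $h_v$ are the largest possible. The binary trivalent example shows that some restriction is needed. The learning dimension outside these ranges remains open.
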